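# An Elementary Proof of the Risk Bound for Signal Recovery and Calibration from Multiple Poisson Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a photon-counting system is imperfectly calibrated, several measurements can be pooled to estimate the signals together with the sensing matrix. Wang et al. stated a risk bound for a penalized likelihood estimator of this kind, and derived it from concentration of measure, a restricted isometry property and Hellinger risk estimates. We give a short deterministic proof that uses only elementary norm inequalities and the Kraft inequality. The hypotheses and the bound are unchanged, and the bound is obtained for every realization of the design and the noise. The original probability estimate contains an unspecified constant $c_1$. We show that $c_1=I^{-2}$ is admissible, where $I$ is the fixed signal intensity. An example shows that this order in $I$ is optimal, so that $c_1$ cannot be an absolute constant.

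**Key words.** Poisson compressive sensing, system calibration, penalized maximum likelihood, Kraft inequality, risk bounds.

**AMS subject classifications.** 94A12, 62F30.

## 1. Introduction and Related Work.

Compressive systems for X-ray and low-light imaging record counts, and their analysis must account for Poisson noise and for a nonnegative sensing matrix. For a known matrix, Raginsky, Willett, Harmany and Marcia [7] proved an oracle inequality for penalized maximum likelihood. Minimax rates were studied by Jiang, Raskutti and Willett [4]. Perturbations of the matrix were analyzed under additive noise in [3], and the random block-diagonal matrices that arise from repeated measurements were studied in [2].

Wang et al. [8] considered $K$ Poisson measurements that share an unknown perturbation of the sensing matrix. Their main theorem [8, Theorem 3.6] bounds the expected risk of a collaborative maximum-likelihood estimator (CMLE). Their argument starts from a concentration inequality for dependent variables [5], deduces a restricted isometry property, and transfers it to the perturbed matrix using [3]. It then applies the Hellinger technique of Li and Barron [6] twice, along the lines of [7]. We know of no other proof.

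None of these tools is needed. The last term of the bound already exceeds every possible error in the matrix. Once there are two candidate signals, the Kraft inequality forces the largest penalty to be at least $\log 2$. The middle term then exceeds every possible error in the signal, provided that $mK\ge4I^2$. For smaller $K$ the stated probability is negative.

The first of these observations occurs in [8, (D.12)], and we rederive it in two lines. Bounding a Poisson risk by the size of the feasible set is also a known device, used for low intensities in [4, Remark 2.4]. What we add is that the penalty term absorbs the whole signal error, and that the resulting threshold on $K$ is sharp.

### 1.1. Contributions.

This paper provides the following results.

a) A deterministic inequality is proved for every candidate estimate, with the same right-hand side as in [8].

b) The performance bounds for the CMLE and the relaxed-CMLE [8, Theorems 3.6 and 3.7] are deduced, with the explicit constant $c_1=I^{-2}$.

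c) The dependence on $I$ is shown to be necessary. In [8], $I$ is fixed and $c_1$ is only said to be a positive constant. If $c_1$ is required to be independent of $I$, the statement is false.

Section 2 describes the measurement model. Section 3 defines the estimator and states the results, and Section 4 concludes. Appendices A and B contain the whole proof of the main theorem. Appendix C concerns only its sharpness.

### 1.2. Notation.

Vectors and matrices are set in bold. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\otimes$ for the Kronecker product and $\succeq$ for entrywise inequality. The symbols $\mathbf I_K$, $\mathbf 1$ and $\mathbf e_j$ denote an identity matrix, an all-ones array and a coordinate vector. A star marks a true value and a hat marks an estimate. Logarithms are natural.

## 2. Model and Problem Statement.

Let $\mathbf Z\in\{-1,1\}^{m\times n}$ have independent uniform entries. The designed sensing matrix is
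$$\mathbf\Phi_0=(\mathbf Z+\mathbf 1_{m\times n})/\sqrt m,$$
so each of its entries is $0$ or $2/\sqrt m$. The actual matrix is $\mathbf\Phi_0+\mathbf\Phi_E\succeq\mathbf 0$, with $\mathbf\Phi_E$ unknown. Stack the signals $\mathbf f_1,\dots,\mathbf f_K\in\mathbb R_+^n$ into a vector $\mathbf f$, and put $\mathbf A_0=\mathbf I_K\otimes\mathbf\Phi_0$ and $\mathbf A_E=\mathbf I_K\otimes\mathbf\Phi_E$. The data are independent counts
$$\mathbf y\sim\mathrm{Pois}\big((\mathbf A_0+\mathbf A_E)\mathbf f+\mathbf 1_K\otimes\mathbf u\big),\tag{2.1}$$
where $\mathbf u\in\mathbb R_+^m$ is a known dark current. We write $\theta=(\mathbf f,\mathbf A_E)$ and denote the probability mass function in (2.1) by $p_\theta$.

An estimate $\hat\theta$ of the true pair $\theta^*$ is assessed by
$$R(\hat\theta,\theta^*)=\frac1K\left(\frac{\|\hat{\mathbf f}-\mathbf f^*\|_2}{\|\mathbf f^*\|_2}+\frac{\|\hat{\mathbf A}_E-\mathbf A_E^*\|_F}{\|\mathbf A_E^*\|_F}\right).\tag{2.2}$$
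As this definition requires, $\mathbf A_E^*\ne\mathbf 0$ throughout.

## 3. Performance Analysis for the Collaborative MLE.

### 3.1. The Estimator.

The assumptions of [8] are as follows.

A1) $\|\mathbf f_k\|_1=I$ for every $k$, where $I>0$ is known and fixed.

A2) $(\mathbf A_0+\mathbf A_E)\mathbf f\succeq cI\mathbf 1_{Km}$, where $c>0$.

A3) $\|\mathbf\Phi_E\|_2\le\epsilon_1\|\mathbf\Phi_0\|_2$.

A4) $\|\mathbf u\|_1\le U$.

Let $T$ be the set of pairs in the model of Section 2 that satisfy A1–A3, and let $\Gamma\subset T$ be a nonempty set of candidates. The quantization condition of [8] requires distinct candidates to be at least $dK^{-1/4}$ apart, for a constant $d>0$, both in the $\ell_1$ norm on each $\mathbf f_k$ and in the Frobenius norm on $\mathbf\Phi_E$. Since $T$ is bounded, $\Gamma$ is finite. We use no other consequence of this condition.

Let $\Gamma_1$ and $\Gamma_2$ be the sets of signals and of perturbations that occur in $\Gamma$. The penalty satisfies the Kraft inequality
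$$\sum_{\mathbf f\in\Gamma_1}e^{-\mathrm{pen}(\mathbf f)}\le1,\tag{3.1}$$
and is therefore nonnegative. Put $P=\max_{\mathbf f\in\Gamma_1}\mathrm{pen}(\mathbf f)$. For $\tau_1\ge2$ and $\tau_2>0$, the relaxed-CMLE is
$$\hat\theta\in\arg\min_{\theta\in\Gamma}\big\{-\log p_\theta(\mathbf y)+\tau_1\,\mathrm{pen}(\mathbf f)+\tau_2\|\mathbf A_E\|_F\big\}.\tag{3.2}$$
The CMLE is the case $(\tau_1,\tau_2)=(2,2/K)$.

### 3.2. Performance Bounds.

Assume $0<\epsilon_1<\sqrt2-1$ and $0<\epsilon<2(1+\epsilon_1)^{-2}-1$, and set $\epsilon'=(1+\epsilon)(1+\epsilon_1)^2-1$. Both $\epsilon$ and $\epsilon'$ then lie in $(0,1)$. Define
$$C_1=\frac{n\sqrt m(1+\epsilon_1)}{(1-\epsilon')IK\sqrt K}+\frac{4Un}{K^2I^2(1-\epsilon')},\qquad C_2=\frac{4\sqrt{mn}}K,$$
and
$$M_1=\min_{(\mathbf f,\mathbf A_E)\in\Gamma}\Big\{\frac{2mK}{cI}\Big((1+\epsilon')\|\mathbf f-\mathbf f^*\|_2^2+K^2I^2\|\mathbf A_E-\mathbf A_E^*\|_F^2\Big)+\tau_1\,\mathrm{pen}(\mathbf f)+\tau_2\|\mathbf A_E\|_F\Big\},$$
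$$M_2=\tau_1P+\min_{\mathbf A_E\in\Gamma_2}\Big\{\frac{2K^3mI}{c}\|\mathbf A_E-\mathbf A_E^*\|_F^2+\tau_2\|\mathbf A_E\|_F\Big\}.$$
The right-hand sides of [8, (3.12) and (3.13)] are the expectations of
$$B(\theta^*)=\sqrt{C_1M_1}+\sqrt{C_1M_2}+C_2\frac{\epsilon_1}{\|\mathbf A_E^*\|_2}.\tag{3.3}$$
Our first result compares $R$ and $B$ before any expectation is taken.

**Theorem 3.1.** *Suppose that $mK\ge4I^2$ or that $|\Gamma_1|=1$. Then, for every realization of $\mathbf\Phi_0$, every true pair $\theta^*\in T$ and every $\hat\theta\in\Gamma$,*
$$R(\hat\theta,\theta^*)\le B(\theta^*).$$

*Proof.* See Appendix A. ■

The main theorem of [8] and its relaxed version follow together.

**Theorem 3.2** ([8, Theorems 3.6 and 3.7]). *Let $\theta^*$ have any distribution whose support satisfies A1–A3, and let $\hat\theta$ be the CMLE or the relaxed-CMLE. Then*
$$\mathbb E\,R(\hat\theta,\theta^*)\le\mathbb E\left\{\sqrt{C_1M_1}+\sqrt{C_1M_2}+C_2\frac{\epsilon_1}{\|\mathbf A_E^*\|_2}\right\}\tag{3.4}$$
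*with probability, over $\mathbf\Phi_0$, at least*
$$1-\frac m{2^n}-e\cdot\exp\left(-\frac{c_1\epsilon^2K}{mn^4}\right),\tag{3.5}$$
*where $c_1>0$ is a constant. One may take $c_1=I^{-2}$.*

*Proof.* See Appendix B. ■

The expectation in (3.4) is over $\theta^*$ and the counts. When $\theta^*\in\Gamma$, evaluating both minima at $\theta^*$ gives [8, Corollary 3.8].

Theorem 3.1 never uses the fact that $\hat\theta$ minimizes (3.2). This reflects the size of the bound. By A3 and $\|\mathbf\Phi_0\|_2\le2\sqrt n$, the last term of (3.3) is at least $2\sqrt m/K$. Meanwhile, the guess $\hat{\mathbf f}_k=(I/n)\mathbf 1_n$, $\hat{\mathbf A}_E=\mathbf 0$ ignores the data and has $R\le2/K$, because $\hat{\mathbf f}_k$ is an orthogonal projection of $\mathbf f_k^*$. The decay of the bound with $K$ therefore does not imply that either relative error in (2.2) tends to zero.

Avoiding concentration of measure also closes a gap. For $\tilde{\mathbf A}_0=\mathbf I_K\otimes\mathbf Z/\sqrt m$, it is asserted in [8, Theorem 3.1] that
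$$\mathbb P\Big(\big|\|\tilde{\mathbf A}_0\mathbf f\|_2^2-\|\mathbf f\|_2^2\big|\ge\epsilon\|\mathbf f\|_2^2\Big)\le e\cdot\exp\left(-\frac{c_1\epsilon^2\|\mathbf f\|_2^4}{mn^2}\right).$$
Take every $\mathbf f_k=I(\mathbf e_1+\mathbf e_2)/2$. With probability $2^{-m}$ the first two columns of $\mathbf Z$ are opposite, and then $\tilde{\mathbf A}_0\mathbf f=\mathbf 0$. The right-hand side, however, tends to zero as $K\to\infty$. That inequality thus cannot hold with a constant independent of $K$.

### 3.3. Sharpness of the Constant.

The next result shows that the threshold $mK\ge4I^2$ can in general be improved only by an absolute factor.

**Theorem 3.3.** *Let $K\ge n\ge100m$, $\epsilon_1=1/3$, $\epsilon=1/16$, $0<c\le1/(3\sqrt m)$, $U=0$ and $I\ge1$. There is a nonrandom pair $\theta^*$ such that, with probability at least $1/2$ over $\mathbf\Phi_0$, we have $\theta^*\in T$ and there is a $\theta'\in T$ with the following properties.*

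*(i) The set $\{\theta^*,\theta'\}$ satisfies the quantization condition with $d=1$.*

*(ii) If $\Gamma$ is finite, $\{\theta^*,\theta'\}\subset\Gamma\subset T$ and*
$$I\ge600\,(4+\log|\Gamma|)\sqrt{mK},\tag{3.6}$$
*then for some penalty satisfying (3.1) the CMLE has $\mathbb E\,R(\hat\theta,\theta^*)>B(\theta^*)$.*

*Proof.* See Appendix C. ■

To see the consequence for $c_1$, fix $m$ and $n\ge100m$, and let $I$ be large. Take $\Gamma=\{\theta^*,\theta'\}$ and $K=\lfloor I^2/(3000^2m)\rfloor$, so that (3.6) holds. For any admissible $c_1$, the quantity (3.5) must then be at most $1/2$. Since $m2^{-n}+e^{-1}<1/2$, this forces $c_1\epsilon^2K/(mn^4)\le2$, that is,
$$c_1\le512\,mn^4/K=O(I^{-2})\qquad(I\to\infty).$$
Hence no proof of Theorem 3.2 can give a better order in $I$, even if $c_1$ may also depend on $m,n,c,d,\epsilon$ and $\epsilon_1$.

Here A3 refers to the matrix actually drawn, as it does in the definition of $T$ in [8]. One could instead fix $\Gamma$ and the law of $\theta^*$ in advance, and demand A3 for every design without a zero row. Under that stronger hypothesis, (3.4) holds for all $K$ and $I$ once $n\ge\max(m,5)$, so any $c_1$ is admissible; see Remark B.1.

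## 4. Conclusion.

The risk bounds for the CMLE and the relaxed-CMLE follow from the size of the feasible set and from the Kraft inequality. For $mK\ge4I^2$ they hold for every candidate and every realization of the system, and this threshold has the optimal order. A guarantee that calibration improves with more measurements would need a smaller right-hand side than (3.3).

## Appendix A. Proof of Theorem 3.1.

*Proof.* We treat the two errors in (2.2) separately.

*The matrix error.* We have $\|\mathbf\Phi_0\|_2\le\|\mathbf\Phi_0\|_F\le2\sqrt n$. By A3, every admissible perturbation satisfies $\|\mathbf\Phi_E\|_F\le\sqrt m\|\mathbf\Phi_E\|_2\le2\epsilon_1\sqrt{mn}$. Tensoring with $\mathbf I_K$ preserves spectral norms and ratios of Frobenius norms, so
$$\frac{\|\hat{\mathbf A}_E-\mathbf A_E^*\|_F}{\|\mathbf A_E^*\|_F}\le\frac{\|\hat{\mathbf\Phi}_E\|_F+\|\mathbf\Phi_E^*\|_F}{\|\mathbf\Phi_E^*\|_2}\le KC_2\frac{\epsilon_1}{\|\mathbf A_E^*\|_2}.\tag{A.1}$$

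*The signal error.* Put $s=\|\hat{\mathbf f}-\mathbf f^*\|_2/\|\mathbf f^*\|_2$. By (A.1), it suffices to show that $s^2\le K^2C_1M_j$ for one of $j=1,2$. The definition of $C_1$ gives
$$K^2C_1\ge(1+\epsilon_1)\,n\sqrt{mK}/I.\tag{A.2}$$
By A1, $\|\hat{\mathbf f}\|_2^2\le KI^2\le n\|\mathbf f^*\|_2^2$. Both vectors are nonnegative, so
$$s^2\le\frac{\|\hat{\mathbf f}\|_2^2+\|\mathbf f^*\|_2^2}{\|\mathbf f^*\|_2^2}\le n+1.\tag{A.3}$$

If $|\Gamma_1|\ge2$, then (3.1) gives $P\ge\log2$, and hence $M_2\ge2\log2>1$. In this case $\sqrt{mK}\ge2I$ by hypothesis, so (A.2) and (A.3) yield
$$K^2C_1M_2\ge2n\ge s^2.$$

If $|\Gamma_1|=1$, then every candidate has signal $\hat{\mathbf f}$, and hence $M_1\ge\frac2{cI}\|\hat{\mathbf f}-\mathbf f^*\|_2^2$. By A2 and A3,
$$cI\le\|(\mathbf A_0+\mathbf A_E^*)\mathbf f^*\|_2\le2(1+\epsilon_1)\sqrt n\,\|\mathbf f^*\|_2.$$
Multiplying by $I\le\sqrt n\|\mathbf f^*\|_2$ gives $cI^2\le2(1+\epsilon_1)n\|\mathbf f^*\|_2^2$. Therefore, by (A.2),
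$$K^2C_1M_1\ge\frac{2(1+\epsilon_1)n}{cI^2}\|\hat{\mathbf f}-\mathbf f^*\|_2^2\ge s^2.\qquad■$$

## Appendix B. Proof of Theorem 3.2.

*Proof.* Let $c_1=I^{-2}$. We may assume that (3.5) is positive, which implies $K>\epsilon^2K>mn^4I^2$. If $n\ge2$, then $mK\ge4I^2$. If $n=1$, then $|\Gamma_1|=1$ by A1. In either case Theorem 3.1 applies to every realization of $\mathbf\Phi_0$, $\theta^*$ and $\mathbf y$. Taking expectations over $\theta^*$ and $\mathbf y$ gives (3.4). ■

*Remark B.1.* Suppose the stronger hypothesis at the end of Section 3.3 holds, with $n\ge\max(m,5)$. Applying A3 to the design $\frac2{\sqrt m}[\mathbf I_m\ \ \mathbf 0]$ shows that the true and candidate perturbations have spectral norm at most $2\epsilon_1/\sqrt m$. Their Frobenius norms are thus at most $2\epsilon_1$. The left side of (A.1) is then at most $t=4\epsilon_1/\|\mathbf\Phi_E^*\|_2$, and $t\ge2$. By (A.3),
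$$s\le\sqrt{n+1}\le2(\sqrt n-1)\le t(\sqrt{mn}-1).$$
Hence $R\le t\sqrt{mn}/K$, which is the last term of (3.3).

## Appendix C. Proof of Theorem 3.3.

*Proof.* We construct two pairs that generate the same data and let the penalty favor the wrong one. The likelihood-ratio estimate below is standard in complexity-penalized estimation; compare [1].

By symmetry, with probability at least $1/2$, at least half the entries of $\mathbf\Phi_0$ are nonzero. Fix such a realization. Then
$$\|\mathbf\Phi_0\|_2\ge\mathbf 1_m^\top\mathbf\Phi_0\mathbf 1_n/\sqrt{mn}\ge\sqrt n.$$

*The two pairs.* Define $\theta^*=(\mathbf f^*,\mathbf A_E^*)$ and $\theta'=(\mathbf f',\mathbf A_E')$ by
$$\mathbf f_k^*=\frac In\mathbf 1_n,\qquad\mathbf\Phi_E^*=\frac{\mathbf 1_{m\times n}}{3\sqrt m},\qquad\mathbf f_k'=I\mathbf e_1,\qquad\mathbf\Phi_E'=(\mathbf w-\mathbf\Phi_0\mathbf e_1)\mathbf e_1^\top,$$
where $\mathbf w=(\mathbf\Phi_0+\mathbf\Phi_E^*)\mathbf 1_n/n$. The entries of $\mathbf w$ lie in $[\frac1{3\sqrt m},\frac7{3\sqrt m}]$. The matrix $\mathbf\Phi_0+\mathbf\Phi_E'$ is $\mathbf\Phi_0$ with its first column replaced by $\mathbf w$, so it is nonnegative. Both pairs have rate vector $I\mathbf w$ in each block. Thus both satisfy A2, and $p_{\theta'}=p_{\theta^*}$.

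Each perturbation has rank at most one, so its spectral and Frobenius norms agree, and
$$\|\mathbf\Phi_E'\|_2\le\frac73<\frac{10}3\le\frac{\sqrt n}3=\|\mathbf\Phi_E^*\|_2\le\epsilon_1\|\mathbf\Phi_0\|_2.\tag{C.1}$$
Hence both pairs lie in $T$. Moreover, $\|\mathbf\Phi_E'-\mathbf\Phi_E^*\|_F\ge1$ and $\|\mathbf f_k'-\mathbf f_k^*\|_1=2I(1-1/n)\ge1$, which proves (i). By (C.1) and $K\ge n$, the matrix penalty $2\|\mathbf A_E\|_F/K$ is at most $2/3$ for both pairs.

*The risk.* Put $L=4+\log|\Gamma|$. Let $\mathrm{pen}(\mathbf f')=\log2$, and let $\mathrm{pen}(\mathbf f)=L$ for every other $\mathbf f\in\Gamma_1$. The sum in (3.1) is at most $1/2+e^{-4}<1$.

If the CMLE selects a pair $\theta$ whose signal is not $\mathbf f'$, then comparison with $\theta'$ in (3.2) gives
$$p_\theta(\mathbf y)/p_{\theta^*}(\mathbf y)\ge e^{2L-2\log2-2/3}\ge e^{2L-3}.$$
For each fixed $\theta$ this ratio has mean one. By Markov's inequality and a union bound, $\mathbb P(\hat{\mathbf f}\ne\mathbf f')\le|\Gamma|e^{3-2L}<0.01$. Since $\|\mathbf f'-\mathbf f^*\|_2/\|\mathbf f^*\|_2=\sqrt{n-1}$ and $n\ge100$,
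$$K\,\mathbb E\,R(\hat\theta,\theta^*)\ge0.99\sqrt{n-1}>0.9\sqrt n.\tag{C.2}$$

*The bound.* Here $\epsilon'=8/9$, so $K^2C_1=12n\sqrt{mK}/I$. Evaluating the minima at $\theta^*$ gives $M_1,M_2\le2L+2/3\le3L$. By (3.6) and $n\ge100m$,
$$KB(\theta^*)\le2\sqrt{36\,nL\sqrt{mK}/I}+4\sqrt m\le\big(2\sqrt{0.06}+0.4\big)\sqrt n<0.9\sqrt n.$$
Together with (C.2), this proves (ii). ■
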